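# The exponent of the stability radius in randomly perturbed minimax Boolean programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the vector Boolean problem in $m$ variables whose partial criteria are maxima of linear forms over a set $T$ of permutations. The number of criteria is fixed, and base costs of size $2^{o(m)}$ are subject to standard Gaussian noise. For every permutation group $T$, and for every set $T$ of size $2^{o(m)}$, we find the exact exponential rate of decay of the least stability radius of an efficient solution, in the worst case over feasible subsets and base costs. The rate is obtained by counting low-dimensional faces through a common point, and it does not depend on the number of criteria. For cyclic shifts and arbitrary feasible sets it equals $\frac1{p(p-1)}\log_2\binom p{\lfloor p/2\rfloor}$ along the lengths $m$ with least prime divisor $p$. It vanishes for every series of groups in which the least prime divisor of the order tends to infinity. We also prove that, for any $T$, the number of efficient criterion vectors is subexponential with high probability.

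**Keywords:** stability radius, minimax Boolean programming, Pareto set, smoothed analysis, permutation group.

## 1. Introduction

An optimal solution computed from inexact data is useful only if it tolerates some error in those data. In discrete optimization this tolerance is measured by the stability radius (see Sotskov et al., 1995; Chakravarti and Wagelmans, 1998). Emelichev, Krichko and Nikulin (2004) studied the radius of an efficient solution when each criterion is the maximum of a linear form over a set $T$ of permutations of its coefficients. They expressed it by an enumeration of solutions and permutations. Such an expression does not tell us which classes of minimax problems are stable, or how small the radius typically is. These questions are our subject.

For linear criteria the typical behaviour is well understood in the smoothed model of Spielman and Teng (2004), where arbitrary costs are disturbed by random noise. The isolation lemma (Mulmuley et al., 1987; Beier and Vöcking, 2006) gives the scalar problem an inverse polynomial radius on every feasible set. Sharp Gaussian estimates are due to Friedlander (2026). For a fixed number of linear criteria the Pareto set has polynomial expected size (Röglin and Teng, 2009; Moitra and O'Donnell, 2012; Brunsch and Röglin, 2015).

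Minimax criteria behave differently. Two permutations suffice to express number partitioning, whose best values are exponentially close to each other (Karmarkar et al., 1986; Borgs et al., 2001). Geometrically, that problem consists of exponentially many segments through the centre of the cube.

We show that, if $T$ is a group or has subexponential size, configurations of this kind are the only source of exponential instability, and that they determine its rate. To a solution $x$ attach the polytope $\operatorname{conv}Tx$. Let $2^{w_km}$ be, roughly, the largest number of faces of these polytopes that have dimension at most $k$, pass through one point, and are exposed by one integer vector of subexponential size. For any fixed number of criteria and Gaussian noise, the worst-case exponent of the stability radius is

$$\max_{k\ge1} w_k/k$$

(Theorem 3.2). The proof uses a subexponential bound on the number of efficient criterion vectors, which holds for every $T$ (Theorem 3.1). In Section 4 we evaluate the exponent for several classes of groups and find that it depends on the prime divisors of their orders.

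All estimates have precision $2^{o(m)}$. In particular, when the exponent is zero we do not claim an inverse polynomial radius.

## 2. Statement of the problem

Let $\mathbf E^m=\{0,1\}^m$, and let $X\subseteq\mathbf E^m$ and $T\subseteq S_m$ be non-empty. Define $tx$ by $(tx)_{t(j)}=x_j$, and put $Tx=\{tx:t\in T\}$. For a matrix $C\in\mathbf R^{n\times m}$ with rows $C_i$, the criteria to be minimized are

$$f_i(x)=g(x,C_i),\qquad g(x,c)=\max_{a\in Tx}ca,\qquad i=1,\dots,n.$$

Solutions with the same set $Tx$ are indistinguishable, and we keep only one of them in $X$, also when we write $X=\mathbf E^m$.

For a non-empty $Y\subseteq X$, let $P^n(Y,C)$ be the set of efficient (Pareto optimal) solutions on $Y$. The stability radius of $x\in P^n(Y,C)$ is the supremum of those $\varepsilon\geq0$ for which $x$ remains efficient whenever each entry of $C$ changes by less than $\varepsilon$. Let $\rho^n(Y,C)$ be the least radius of an efficient solution.

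We fix $n$ and consider a *series* of pairs $(X,T)$, indexed by an infinite set of values of $m$. A random matrix is *admissible* if it has the form $C=C^0+\Xi$, where $C^0$ is deterministic, $\|C^0\|_\infty\le2^{o(m)}$, and $\Xi$ is *standard*, i.e. has independent $N(0,1)$ entries. After rescaling, this includes bounded costs with inverse polynomial noise.

The *instability exponent* $\alpha^n$ of the series is the infimum of the numbers $\alpha>0$ such that

$$\Pr\{\rho^n(Y,C)\ge2^{-\alpha m}\}\to1$$

for every sequence of non-empty sets $Y\subseteq X$ and every admissible $C$.

Call $g(x,c)-ca$ the *deficit* of $a\in Tx$ at $c$. Let $A_x(c,r)$ be the set of points of $Tx$ with deficit at most $r$, and put

$$F_x(c,r)=\operatorname{conv}A_x(c,r),\qquad F_x(c)=F_x(c,0).$$

Thus $F_x(c)$ is the face of $\operatorname{conv}Tx$ exposed by $c$. With logarithms to base 2, define

$$\omega_k(R)=\max_{c\in\mathbf Z^m,\ \|c\|_\infty\le R}\ \max_{z\in\mathbf R^m}\ |\{x\in X:\ z\in F_x(c),\ \dim F_x(c)\le k\}|,$$

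$$w_k=\lim_{\delta\downarrow0}\ \limsup_{m\to\infty}\frac{\log\omega_k(2^{\delta m})}m,\qquad \varkappa=\max_{k\ge1}\frac{w_k}k.$$

The maximum exists because $0\le w_k\le1$.

Finally, let $\mu$ be the largest number of sets $Tx$, $x\in X$, with a common point. The main theorem assumes that

$$\mu=2^{o(m)}.\tag{1}$$

This holds for every group, since then $\mu=1$. It also holds when $|T|=2^{o(m)}$, since $\mu\le|T|$. As $\omega_0\le\mu$, condition (1) gives $w_0=0$.

## 3. Basic results

Throughout, $m$ is large. Implied constants depend only on $n$ and the other fixed parameters.

A *flat* is the affine hull of a non-empty subset of $\mathbf E^m$. A flat of dimension $d$ projects injectively onto some $d$ coordinates. Hence it contains at most $2^d$ points of $\mathbf E^m$, and for bounded $d$ the sets of such points have only finitely many possible projections. We use three further facts.

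**(A)** Replacing $c$ by $c'$ changes every deficit, and every difference $g(x,c)-g(y,c)$, by at most $\|c-c'\|_1$. This is because differences of Boolean vectors have entries $0,\pm1$.

**(B)** Let $c$ have independent normal coordinates of variance $\sigma^2$, and let $v_1,\dots,v_k$ be linearly independent integer vectors. Then $\Pr\{|cv_j|\le r\text{ for all }j\}\le(r/\sigma)^k$, since their Gram determinant is at least 1.

**(C)** In the proofs we allow an admissible matrix to have noise of variance $1-o(1)$. Then for $\sigma=o(1)$ we may write $C=C'+\sigma\Xi$, where $C'$ is admissible and $\Xi$ is standard and independent of $C'$. A standard matrix satisfies $\|\Xi\|_\infty\le m$ except with probability $2^{-\Omega(m^2)}$. Its rows then have $\ell_1$-norm at most $m^2$. We add this exceptional probability to our estimates without further mention.

LEMMA 3.1. *Fix $d$. For every flat $H$ of dimension at most $d$ there is a set $Z(H)$ of $O(1)$ points with the following property. Let $F$ be a polytope with vertices in $\mathbf E^m$ such that $\dim F\le d$, $F\cap H\ne\emptyset$ and $\dim\operatorname{aff}(F\cup H)\le\dim H+e$. Then some face of $F$ of dimension at most $e$ contains a point of $Z(H)$.*

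*Proof.* Let $Z(H)$ consist of the points $z$ such that $H\cap H'=\{z\}$ for some flat $H'$ of dimension at most $d$. Fix an affine basis of $H$ in $\mathbf E^m$, and choose one for $H'$. The barycentric coordinates of $z$ in the two bases form the unique solution of a linear system with at most $2d+2$ unknowns and all data in $\{0,\pm1\}$. Up to repetition of equations there are $O(1)$ such systems. So $|Z(H)|=O(1)$.

A vertex $z$ of $F\cap H$ lies in the relative interior of a face $F'$ of $F$. We have $H\cap\operatorname{aff}F'=\{z\}$, for otherwise $z$ would be interior to a segment in $F\cap H$. Thus $z\in Z(H)$, and $\dim F'+\dim H=\dim\operatorname{aff}(F'\cup H)\le\dim H+e$. ∎

An element of a set is *$r$-optimal* for a function if its value exceeds the minimum over that set by at most $r$. The next statement is an isolation lemma for maxima of linear forms. For one-point sets it is a version of the generalized winner gap estimate of Röglin and Teng (2009).

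LEMMA 3.2. *Fix integers $K\ge0$ and $D\ge1$. Let $(V_y)$ be a finite family of non-empty subsets of $\mathbf E^m$ of affine dimension at most $K$, and put $g_y(c)=\max_{a\in V_y}ca$. Let $c$ have independent normal coordinates of variance $\sigma^2$. Except with probability $m^{O(1)}(r/\sigma)^D$, some flat of dimension less than $D(K+1)$ meets $\operatorname{conv}V_y$ for all $r$-optimal $y$.*

*Proof.* If there is no such flat, we can successively choose $r$-optimal $y_0,\dots,y_D$ so that each $\operatorname{conv}V_{y_i}$ misses the affine hull of the preceding sets. Take a set $J$ of $O(1)$ coordinates onto which the affine hull of all these sets projects injectively. The projections $U_0,\dots,U_D$ have the same disjointness property.

There are $m^{O(1)}$ possibilities for $(J,U_0,\dots,U_D)$. Fix one, and put

$$v_i(c)=\min\{g_y(c):\ V_y\text{ has projection }U_i\}.$$

The event in question implies $|v_i(c)-v_0(c)|\le r$ for all $i$.

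By separation, for each $i\ge1$ there is a vector $u_i$ supported on $J$ that takes a constant value $\beta_i$ on $U_0\cup\dots\cup U_{i-1}$ and values at least $\beta_i+1$ on $U_i$. These vectors are linearly independent, and their entries can be taken from a fixed finite list. Write $c=c^\perp+\sum\tau_iu_i$, with $c^\perp$ orthogonal to all $u_i$. Given $c^\perp$, the vector $\tau$ has density $O(\sigma^{-D})$.

The difference $v_i-v_0$ does not depend on $\tau_{i+1},\dots,\tau_D$, and it increases with slope at least 1 in $\tau_i$. Integrating in the order $\tau_D,\dots,\tau_1$, we find that the inequalities $|v_i-v_0|\le r$ define a set of volume at most $(2r)^D$. The lemma follows. ∎

LEMMA 3.3. *Let $c$ be a row of an admissible matrix, and fix $\delta,B>0$. There are constants $K$ and $M$ with the following properties.*

*(a) With probability at least $1-2^{-Bm}$, all polytopes $F_x(c,2^{-\delta m})$, $x\in X$, have dimension at most $K$.*

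*(b) Given $Y\subseteq X$ and $0<r\le2^{-2\delta m}$, with probability at least $1-2^{-Bm}$ some set of $M$ points meets $F_y(c,2^{\delta m}r)$ for every $y$ that is $r$-optimal in $Y$ for $g(\cdot,c)$.*

*Proof.* (a) Apply Lemma 3.2 to $-c$ and the one-point subsets of $Tx$, with $D>(B+1)/\delta$. Then sum over the at most $2^m$ solutions $x$.

(b) Write $c=c'+\sigma\xi$ as in (C), with $\sigma=2^{\delta m/2}r$, and put $V_y=A_y(c',\sigma m^2)$. By (A),

$$g(y,c)=\max_{a\in V_y}ca,\qquad V_y\subseteq A_y(c,2\sigma m^2)\subseteq A_y(c,2^{\delta m}r).$$

Since $\sigma m^2\le2^{-\delta m}$, part (a) bounds the dimensions of all $V_y$ by a constant, except with probability $2^{-(B+1)m}$. Condition on $c'$ and apply Lemma 3.2 with $D>2(B+1)/\delta$. It gives a flat $H$ of bounded dimension that meets all the relevant sets $\operatorname{conv}V_y$. By Lemma 3.1, the set $Z(H)$ meets them too. ∎

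THEOREM 3.1. *Let $T$ be arbitrary, let $C$ be admissible, and fix $n$ and $\gamma,B>0$. For large $m$ and each $Y\subseteq X$, with probability at least $1-2^{-Bm}$ the efficient solutions on $Y$ have at most $2^{\gamma m}$ distinct criterion vectors.*

*Proof.* We use induction on $n$. The case $n=1$ is trivial. Put $c=C_n$, $\hat f=(f_1,\dots,f_{n-1})$ and $\delta=\gamma/3$. Take $K$ from Lemma 3.3(a) for $\delta$ and $B+1$, and put $\eta=\delta/(2+2^K(n+1))$. Consider the sets

$$Y_\theta=\{y\in Y:f_n(y)<\theta\},\qquad Y(b)=\{y\in Y:f_l(y)<b_l\text{ for all }l<n\}.$$

There are at most $2^m$ non-empty sets of the first kind, and they depend only on $c$. There are at most $2^{(n-1)m}$ non-empty sets of the second kind, and they are independent of $c$. Call a power of two in $[2^{-(B+4+\eta)m},2^{-(\delta+\eta)m}]$ a *scale*.

By (B), Lemma 3.3 and the induction hypothesis, used with sufficiently large constants in place of $B$, the following hold simultaneously with probability at least $1-2^{-Bm}$.

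1. Every non-zero $v\in\{0,\pm1\}^m$ has $|cv|\ge2^{-(B+3)m}$. Also $\|c\|_\infty\le2^{o(m)}$, and $|A_x(c,2^{-\delta m})|\le2^K$ for all $x$.
2. Each set $\hat f(Y_\theta)$ has at most $N=2^{\eta m}$ minimal vectors.
3. The conclusion of Lemma 3.3(b), with $\eta$ in place of $\delta$, holds for all sets $Y(b)$ and all scales $r$.

Let $r$ be a scale, and let $x$ be efficient with $f_n(x)\in[\theta,\theta+r]$. Among the $l$-th coordinates of the minimal vectors of $\hat f(Y_\theta)$, let $b_l$ be the least one exceeding $f_l(x)$, or $+\infty$ if there is none. Then $x\in Y(b)$.

Since $x$ is efficient, every such minimal vector exceeds $\hat f(x)$ in some coordinate. Hence $Y(b)\cap Y_\theta=\emptyset$, and so $x$ is $r$-optimal for $f_n$ in $Y(b)$. There are at most $(N+1)^{n-1}$ possible vectors $b$. By property 3, the polytope $F_x(c,2^{\eta m}r)$ therefore contains a point $z$ from a list of $O(N^{n-1})$ points, and for the given $C$ this list depends only on $\theta$ and $r$.

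Let $\Delta$ be the largest deficit in $A_x(c,2^{\eta m}r)$. Then

$$cz\le f_n(x)\le cz+\Delta.$$

If $\Delta=0$, the value $f_n(x)$ is determined. Otherwise property 1 gives a scale $r'$ with $\Delta/2\le2^{\eta m}r'<\Delta$, and

$$f_n(x)\in[cz+jr',\,cz+(j+1)r']\quad\text{for an integer }0\le j\le2^{\eta m+1}.$$

We repeat the step with this new interval. The set $A_x(c,2^{\eta m}r')$ is strictly smaller than $A_x(c,2^{\eta m}r)$, so the process stops within $2^K$ steps. Each step has at most $2^{(n+1)\eta m}$ possible outcomes.

To start, cover the range of $f_n$ by $2^{(\delta+\eta+o(1))m}$ intervals of the largest scale. By property 2, each value of $f_n$ occurs in at most $N$ efficient vectors. Their total number is thus at most

$$2^{(\delta+2\eta+2^K(n+1)\eta+o(1))m}=2^{(2\delta+o(1))m}\le2^{\gamma m}.\qquad∎$$

The next two lemmas relate nearly active points to the numbers $\omega_k$.

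LEMMA 3.4. *Fix $K$ and $d$. Let $c^*\in\mathbf Z^m$ and $Y\subseteq X$ satisfy $\dim F_x(c^*,m^5)\le K$ for all $x\in Y$. Call a face $G$ of $F_x(c^*,m^5)$, $x\in Y$, low if its vertices have deficits at most $m^4$ at $c^*$. For any flat $H$ of dimension at most $d$, the number of pairs $(x,G)$ with $G$ low,*

$$G\cap H\ne\emptyset\quad\text{and}\quad\dim\operatorname{aff}(G\cup H)\le\dim H+e,$$

*is at most $m^{O(1)}\omega_e(R)$, where $R=O(\|c^*\|_\infty+m^4)$.*

*Proof.* Let $G$ be low. Solving a non-singular system on $\dim G$ coordinates gives a vector $u'$ such that $c^*+u'$ is constant on $G$. Its entries are $O(m^4)$, and their denominators divide a constant $q$. There is also an integer vector $u''$, with at most $K$ non-zero entries of size $O(1)$, whose maximum on $F_x(c^*,m^5)$ is attained exactly on $G$. Put $u=u'+\Lambda m^4u''$ for a large integer constant $\Lambda$.

Let $a$ be a vertex of $G$ and let $b\in Tx\setminus G$. If $b\in A_x(c^*,m^5)$, then

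$$(c^*+u)(a-b)\ge\Lambda m^4-m^4-\|u'\|_1>0.$$

Otherwise $(c^*+u)(a-b)\ge m^5-m^4-\|u\|_1>0$. Hence $G=F_x(q(c^*+u))$. So every low face is exposed by one of $m^{O(1)}$ integer vectors of norm at most $R$.

By Lemma 3.1, each face being counted has a face of dimension at most $e$ through one of $O(1)$ points, and this face is again low. This leaves $m^{O(1)}\omega_e(R)$ possibilities for $x$. Each $x$ has $O(1)$ low faces. ∎

LEMMA 3.5. *Let $c$ be a row of an admissible matrix, and let $s=2^{-\beta m}$ with $\beta>\varkappa$ fixed. With probability tending to 1, every point of $\mathbf R^m$ lies in $O(\mu)$ of the polytopes $F_x(c,s)$, $x\in X$.*

*Proof.* Put $\gamma=(\beta-\varkappa)/3$. Choose $0<\delta\le\gamma$ so that, for large $m$,

$$\omega_e(2^{2\delta m})\le2^{e(\varkappa+\gamma)m}\quad\text{for all }e\ge1.\tag{2}$$

This is possible because (2) is trivial for $e\ge1/\gamma$.

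Write $c=c'+\sigma\xi$ with $\sigma=2^{-\delta m}$, and let $c^*$ be a nearest integer vector to $c'/\sigma$. By (A), we have $A_x(c^*,m^5)\subseteq A_x(c',2^{-\delta m/2})$. By Lemma 3.3(a), with probability tending to 1 all these sets have dimension at most a constant $K$, and $\|c^*\|_\infty\le2^{(\delta+o(1))m}$. Condition on such a $c'$. The low faces are now fixed.

Since $\|c/\sigma-c^*\|_1\le2m^2$, we have $A_x(c,s)\subseteq A_x(c^*,m^5)$. Let $G_x$ be the smallest face of $F_x(c^*,m^5)$ containing $A_x(c,s)$. The barycentre of $A_x(c,s)$ lies in the relative interior of $G_x$. There are only finitely many projected configurations, so this barycentre is a convex combination of all vertices of $G_x$ with weights at least $1/\Lambda$, for a constant $\Lambda$. Deficits are non-negative, and hence every vertex of $G_x$ has deficit at most $\Lambda s$ at $c$. By (A), the face $G_x$ is low.

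Put $D=K+\lceil2/\gamma\rceil$, and suppose that a point $z$ lies in $G_x$ for more than $2^D\mu$ solutions $x$. These faces have more than $2^D$ vertices in total, so they span a flat of dimension greater than $D$. Choose among them $G^0,\dots,G^j$ so that the flats $H_i=\operatorname{aff}(G^0\cup\dots\cup G^i)$ strictly increase, and stop as soon as $\dim H_j>D$. Put

$$e_i=\dim H_i-\dim H_{i-1}\ge1,\qquad e=e_1+\dots+e_j\geq2/\gamma.$$

There are $O(1)$ possible sequences $(e_i)$. Each $G^i$ with $i\geq1$ meets $H_{i-1}$. By Lemma 3.4 and (2), a given sequence is realized by at most $m^{O(1)}2^m2^{e(\varkappa+\gamma)m}$ chains of low faces.

For the chosen chain, $c$ varies by at most $2\Lambda s$ on $G^0\cup\dots\cup G^j$, since all these faces contain $z$. For a fixed chain, (B) bounds the probability of this by $(2\Lambda s/\sigma)^e=O(2^{-e(\varkappa+2\gamma)m})$. The total probability is at most $m^{O(1)}2^{-m}$. ∎

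THEOREM 3.2. *Under condition (1), for every fixed $n$,*

$$\alpha^n=\varkappa=\max_{k\ge1}\frac{w_k}k.$$

*More precisely, the following statements hold.*

*(i) Let $\alpha>\varkappa$. For any sets $Y\subseteq X$ and any admissible $C$, with probability tending to 1 no perturbation of norm less than $2^{-\alpha m}$ changes the set $P^n(Y,C)$.*

*(ii) Let $0<\alpha<\varkappa$. There are sets $Y\subseteq X$ and an admissible $C$ such that $\Pr\{\rho^n(Y,C)<2^{-\alpha m}\}\to1$ along a subsequence of the series.*

*Proof of (i).* Put

$$\eta=(\alpha-\varkappa)/6,\qquad 2r=2^{-(\varkappa+2\eta)m},\qquad\sigma=r/m^3,$$

and write $C=C'+\sigma\Xi$. For the moment, evaluate the criteria at $C'$. Let $S$ be the set of those $x\in Y$ for which no $y\in Y$ satisfies $f_l(y)<f_l(x)-r$ for all $l$. We first show that $|S|\le2^{\eta m}$ with probability tending to 1.

Fix an enumeration of $Y$. An *$i$-block* is the intersection of an interval of this enumeration with a set $\{y:f_l(y)<b_l\text{ for all }l\ne i\}$. There are at most $2^{(n+1)m}$ non-empty $i$-blocks, and they are independent of $C_i'$. Apply Lemma 3.3(b) with $\delta=\eta$ to all of them, and Lemma 3.5 with $\beta=\varkappa+\eta$. With probability tending to 1, for every $i$ each $i$-block then has at most $M'=O(\mu)$ elements that are $2r$-optimal for $f_i$.

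Let $x\in S$. Among the $l$-th coordinates of the efficient vectors, let $b_l$ be the least one that is at least $f_l(x)-r$, or $+\infty$ if there is none. Put

$$Q_i=\{y\in Y:\ f_l(y)<b_l+2r\ \text{ for }l\le i,\quad f_l(y)<b_l\ \text{ for }l>i\}.$$

Then $x\in Q_n$. Also $Q_0=\emptyset$, since otherwise some efficient vector would be below $f_l(x)-r$ in every coordinate $l$.

Take the set defined by the conditions of $Q_i$ with $l\ne i$, and delete $Q_{i-1}$ from it. What remains is a union of at most $|Q_{i-1}|+1$ $i$-blocks, on which $f_i\ge b_i$. Every element of $Q_i\setminus Q_{i-1}$ is $2r$-optimal in its block. Therefore

$$|Q_i|+1\le(|Q_{i-1}|+1)(M'+1),$$

and $|Q_n|\le(M'+1)^n=2^{o(m)}$. By Theorem 3.1, with probability tending to 1 there are at most $2^{\eta m/2}$ possible vectors $b$. This proves the bound on $|S|$.

Put $W_i=\bigcup_{x\in S}A_x(C_i',r)$. By Lemma 3.3(a) we may assume that $|W_i|=O(2^{\eta m})$. Suppose $\|\tilde C-C'\|_\infty\le r/m$. By (A), all solutions efficient for $\tilde C$ belong to $S$, and for $x\in S$ the maximum $g(x,\tilde C_i)$ is attained in $W_i$. Hence $P^n(Y,\tilde C)=P^n(S,\tilde C)$, and this set is determined by the orders that the rows $\tilde C_i$ induce on the sets $W_i$.

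Now condition on $C'$. By (B), we have $|C_i(a-b)|>m2^{-\alpha m}$ for all $i$ and all distinct $a,b\in W_i$, except with probability

$$O(2^{2\eta m}m2^{-\alpha m}/\sigma)=m^{O(1)}2^{-2\eta m}.$$

A perturbation of $C$ of norm less than $2^{-\alpha m}$ then preserves these orders, and it stays within $r/m$ of $C'$. This proves (i).

*Proof of (ii).* Take $k\geq1$ with $w_k=k\varkappa$. Along a subsequence there are integer vectors $c^*$ of norm $2^{o(m)}$, points $z$, and sets $Y\subseteq X$ such that

$$|Y|\ge2^{(k\varkappa-o(1))m},\qquad z\in F_x:=F_x(c^*),\quad\dim F_x\le k\quad(x\in Y).$$

Since $w_e\le e\varkappa$ for all $e\ge0$, we may discard the faces of dimension less than $k$. After multiplying $c^*$ by $m^6$, we have $F_x(c^*,m^5)=F_x$.

Choose $\eta>0$ with $\alpha'=\alpha+n\eta<\varkappa$. Put $s_1=2^{-(\alpha+\eta)m}$, $s_l=2^{-\eta m}$ for $l\ge2$, and $s=s_1\cdots s_n=2^{-\alpha'm}$. Let

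$$C_l=c^*+m^2\Theta_l+\Xi_l,$$

where $\Theta$ and $\Xi$ are independent standard matrices. We shall fix $\Theta$ by a second moment argument.

Let $V_x$ be the matrix with rows $a_1-a_0,\dots,a_k-a_0$, where $a_0,\dots,a_k$ are affinely independent vertices of $F_x$. Note that $V_xc^*=0$. Let $I_x$ be the indicator of the event that $\|V_xC_l\|_\infty\le s_l$ for all $l$. Define $I_x'$ in the same way, with the same $\Theta$ and an independent copy of $\Xi$. Put $I=\sum_{x\in Y} I_x$ and $\bar I=\mathbb E(I\mid\Theta)$. Then

$$\mathbb E\operatorname{Var}(I\mid\Theta)=\sum_{x,y\in Y}(\mathbb EI_xI_y-\mathbb EI_xI_y').\tag{3}$$

The Gram matrix of boundedly many independent vectors in $\{0,\pm1\}^m$ has eigenvalues between a positive constant and $O(m)$. The lower bound follows by restricting to a non-singular square submatrix. In particular,

$$\mathbb EI\ge m^{-O(1)}|Y|s^k\ge2^{(k(\varkappa-\alpha')-o(1))m}.\tag{4}$$

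Suppose that the $2k$ rows of $V_x$ and $V_y$ are independent, and let $\Gamma$ be their Gram matrix. For each $l$, the centred Gaussian vectors that define $I_xI_y$ and $I_xI_y'$ both have covariance between $m^4\Gamma$ and $(m^4+O(m))\Gamma$. Their densities on $[-s_l,s_l]^{2k}$ therefore agree up to a factor $1+o(1)$, uniformly in $x$ and $y$. These pairs contribute $o(\mathbb E\bar I^2)$ to (3).

Suppose instead that the rows have rank $k+e$ with $0\le e<k$. Then $\mathbb EI_xI_y\le s^{k+e}$ by (B). For a given $x$, Lemma 3.4 with $H=\operatorname{aff}F_x$ leaves at most $2^{(e\varkappa+o(1))m}$ such $y$. By (4), these pairs contribute at most

$$|Y|s^k\sum_{e<k}2^{(e(\varkappa-\alpha')+o(1))m}=o((\mathbb EI)^2).$$

Together with (1) and (4), this gives $\mathbb E[\operatorname{Var}(I\mid\Theta)+\mu^2]=o(\mathbb E\bar I^2)$. The event $\|\Theta\|_\infty>m$ contributes $o(1)$ to $\mathbb E\bar I^2$, because $\bar I\le2^m$. So we can fix $\Theta$ with

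$$\|\Theta\|_\infty\le m,\qquad\operatorname{Var}(I\mid\Theta)+\mu^2=o(\bar I^2).$$

The matrix $C$ is now admissible. By Chebyshev's inequality, $I>\mu$ with probability tending to 1.

Since $\|C_l-c^*\|_1\le m^5$, each maximum $f_l(y)$, $y\in Y$, is attained on $F_y$. The vertices of $F_y$ are affine combinations of the chosen $k+1$ vertices with bounded coefficients. Hence, for a constant $\Lambda>0$,

$$f_l(y)\ge C_lz\ \text{ for all }y\in Y,\qquad f_l(y)\le C_lz+\Lambda s_l\ \text{ if }I_y=1.\tag{5}$$

Almost surely all minimizers of $f_1$ on $Y$ attain their maximum at the same point $a\in\mathbf E^m$. So there are at most $\mu$ of them, and they depend only on $C_1$. One of them, say $x$, is efficient.

Every $b\in\mathbf E^m$ satisfies $\|b-z\|_1\ge1$. Indeed, some $y\in Y$ has $b\notin Ty$, while $z\in\operatorname{conv}Ty$ and the $\ell_1$-distance to $b$ is affine on the cube. It follows that $\Pr\{|C_l(b-z)|\le\Lambda s_l\}\le\Lambda s_l\sqrt m$. For $l\geq2$, sum this over the at most $2^k\mu$ vertices of the faces of the minimizers. With probability tending to 1 we obtain $f_l(x)>C_lz+\Lambda s_l$ for all $l\ge2$.

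As $I>\mu$, some $y$ has $I_y=1$ and $a\notin Ty$. By (5),

$$f_1(y)\le f_1(x)+\Lambda s_1,\qquad f_l(y)<f_l(x)\quad(l\ge2).$$

We now use the perturbation of Emelichev, Krichko and Nikulin (2004), adding $\varepsilon(2a-\mathbf 1)$ to $C_1$ with $\varepsilon=2\Lambda s_1$. This raises $f_1(x)$ by at least $\varepsilon\|a\|_1$, and $f_1(y)$ by at most $\varepsilon(\|a\|_1-1)$. After it, $y$ dominates $x$. Thus $\rho^n(Y,C)\le2\Lambda s_1<2^{-\alpha m}$, and both parts of Theorem 3.2 are established. ∎

## 4. Supplementary remarks

Section 3 used only the fact that the sets $Tx$ form a family of at most $2^m$ non-empty subsets of $\mathbf E^m$. Its results therefore hold for any such family, with condition (1) in Theorem 3.2. For permutations, the exponent can be estimated algebraically. We identify a permutation with its matrix.

LEMMA 4.1. *Fix $k$. There is a constant $\Lambda$ such that $\omega_k(R)\le m^{O(1)}|T|^{k+1}\Phi_k$ for all $R$. Here $\Phi_k$ is the largest number of Boolean solutions of a system $Lx=z$ with*

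$$L=\lambda_1t_1+\dots+\lambda_lt_l,\qquad1\le l\le k+1,$$

*where the $t_i\in T$ are distinct and the $\lambda_i$ are positive integers with sum at most $\Lambda$.*

*Proof.* For each $x$ counted by $\omega_k(R)$, Carathéodory's theorem gives a convex combination $z=\sum\nu_it_ix$ of at most $k+1$ affinely independent points. The weights are determined by $z$ and by the projections of these points onto at most $k$ coordinates. So the solutions fall into $m^{O(1)}|T|^{k+1}$ classes with common $t_i$ and $\nu_i$.

For one class, consider all probability vectors $\nu$ such that $\sum\nu_it_i(x-y)=0$ for all its members $x,y$. They form a non-empty polytope whose defining data are $0,\pm1$. Take a vertex of it, clear the bounded denominators, and omit the zero terms. ∎

Such a system has at most $2^{\dim\ker L}$ Boolean solutions. Multiplying by $t_1^{-1}$, we may assume that $t_1$ is the identity. Put

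$$b(q)=\binom q{\lfloor q/2\rfloor},\qquad h(q)=\frac{\log b(q)}{q(q-1)}\qquad(q\ge2).$$

The inequalities $b(q)\ge2^{q/2}$ and $b(q+1)\le2b(q)$ show that $h(q)\ge1/(2q-2)$ and that $h$ decreases. A group is *semiregular* if only its identity has fixed points. Its order is then at most $m$.

THEOREM 4.1. *Let $X=\mathbf E^m$, and let the sets $T$ be semiregular groups whose orders are divisible by a fixed prime $p$. Then $\alpha^n\ge h(p)$. Equality holds if $p=2$. It also holds if the groups are cyclic and $p$ is the least prime divisor of their orders.*

*Proof.* Let $U\le T$ have order $p$. Mark each $U$-orbit independently with probability $m^{-1/4}$, and let $c$ be the indicator of the marked orbits. Let $x$ equal 1 on the marked orbits, and place $\lfloor p/2\rfloor$ ones at random in each other orbit. Then $c(tx)\le\|c\|_1$ for all $t$, with equality for $t\in U$.

If $t\in T\setminus U$, then $j$ and $t(j)$ always lie in different $U$-orbits. We can greedily choose at least $m/(4p)$ indices $j$ for which all these orbits are distinct. For the chosen indices, the events $\{c_{t(j)}=1,\ x_j=0\}$ are independent and have probability at least $m^{-1/4}/3$. Each of them implies $c(tx)<\|c\|_1$. Hence, with probability tending to 1, we have $F_x(c)=\operatorname{conv}Ux$ and $\|c\|_1\le m^{4/5}$.

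Fix a marking for which this holds for at least half of the vectors $x$. Their faces have dimension at most $p-1$ and contain the point $p^{-1}\sum_{t\in U}tx$, which does not depend on $x$. A $T$-orbit has at most $m$ elements. Therefore $w_{p-1}\ge p^{-1}\log b(p)$, and $\varkappa\ge h(p)$.

For the upper bounds, note that $w_k/k\le1/k\le h(p)$ when $k\ge2p-2$. For smaller $k$ we use Lemma 4.1, with $l\le2p-2$. If $p=2$, then $k=1$. A vector in the kernel of $\lambda_1+\lambda_2t_2$ is determined by one entry in each cycle of $t_2$. Thus $w_1\le1/2=h(2)$.

In the cyclic case, let the $t_i$ generate a group of order $d$. Then $\dim\ker L$ equals $m/d$ times the number of its characters $\chi$ with $\sum\lambda_i\chi(t_i)=0$. We use the theorem of Mann (1965) and Conway and Jones (1976): if a combination of $l'$ roots of unity with non-zero rational coefficients vanishes, and no proper non-empty subsum vanishes, then the common order $N$ of the ratios of these roots is squarefree, and

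$$l'\ge2+\sum_{q\mid N,\ q\text{ prime}}(q-2).$$

Collect equal roots in our sum. Each minimal vanishing subsum has at least $p$ terms, so the whole sum is minimal. Since $t_1$ is the identity, $N$ is the order of $\chi$. Two prime divisors of $N$ would require at least $2p-1$ terms. Hence $\chi$ has prime order $q$, with $p\le q\le l\le k+1$. In particular, $L$ is non-singular unless $k\ge p-1$.

If $d$ is composite, the number of characters of prime order is $\sum_{q\mid d}(q-1)\le d/2$. The contribution to $w_k/k$ is then at most $1/(2p-2)\le h(p)$.

If $d=q$ is prime and $L$ is singular, then $l=q$, and all $\lambda_i$ are equal by the irreducibility of the cyclotomic polynomial. The system prescribes the number of ones in each of $m/q$ orbits. It has at most $b(q)^{m/q}$ solutions, and the contribution is at most $h(q)\le h(p)$. Theorem 3.2 completes the proof. ∎

THEOREM 4.2. *Suppose that $T$ is contained in a group $G\le S_m$ whose order has no prime divisor less than $p=p(m)$, where $p\to\infty$. Then $\alpha^n=0$ for any sets $X$ and every fixed $n$.*

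*Proof.* Groups of odd order are solvable (Feit and Thompson, 1963). A primitive solvable group of degree $d>1$ consists of affine maps of a vector space of size $d$ over a prime field (see Dixon and Mortimer, 1996). If its order has no prime divisor below $p$, then $d\ge p$, and a non-identity element fixes at most $d/p$ points. Its order is at most $d^{1+\log d}$.

Put $\beta=\max_{d\ge p}(1+\log d)\log d/(d-1)$, so that $\beta\to0$. Induction on the degree gives $\log|G|\le\beta(m-1)$. Indeed, the bounds add over orbits, and for $v$ blocks of size $d$ we have $v\beta(d-1)+\beta(v-1)=\beta(vd-1)$. Thus $|T|=2^{o(m)}$, and (1) holds.

For an action on a finite set $\Omega$, write $\nu(L,\Omega)=\dim\ker L/|\Omega|$. By Lemma 4.1 and Theorem 3.2, it remains to prove the following. For fixed $l$ and $\Lambda$, we have $\nu(L,\Omega)\to0$ as $p\to\infty$, uniformly over all actions of finite groups whose orders have no prime divisor below $p$.

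We use induction on $l$. The case $l=1$ is trivial. Let $t_1$ be the identity and let $U$ be generated by the $t_i$. We may treat the orbits of $U$ separately. A fixed point contributes no kernel, since the $\lambda_i$ are positive. So assume that $U$ is transitive and $|\Omega|>1$.

Let $\bar U$ be the primitive group induced on a system of maximal proper blocks. By solvability there are surjective homomorphisms $U\to\bar U\to\mathbf Z_q$ for a prime $q\ge p$. Denote their composition by $\psi$, and put $Q=\lfloor(p-1)^{1/l}\rfloor$. By Dirichlet's box principle, after multiplying $\psi$ by a non-zero residue we may represent every $\psi(t_i)$ by an integer $d_i$ with $|d_i|\le q/Q$. Here $d_1=0$, and not all $d_i$ vanish.

Let $U$ act on $\Omega'=\Omega\times\mathbf Z_q$, shifting the second coordinate by $\psi$. The proportions of fixed points of any $t\in U$ on $\Omega$ and on $\Omega'$ differ by at most $1/p$. They are equal if $\psi(t)=0$, and otherwise $t$ is non-trivial in $\bar U$. Hence the normalized traces of $(1-L^{\mathsf T}L/\Lambda^2)^j$ in the two actions differ by at most $2^j/p$.

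We pass from traces to kernels by the argument of Lück (1994). The eigenvalues of the integer matrix $L^{\mathsf T}L$ lie in $[0,\Lambda^2]$, and the product of the non-zero ones is at least 1. So for $0<\varepsilon<1$ the proportion of eigenvalues in $(0,\varepsilon]$ is at most $2\log\Lambda/\log(1/\varepsilon)$. In either action, the normalized trace above therefore differs from $\nu$ by at most

$$\frac{2\log\Lambda}{\log(1/\varepsilon)}+(1-\varepsilon/\Lambda^2)^j.$$

Taking $\varepsilon$ small, then $j$ large, and then $p$ large, we obtain $\nu(L,\Omega)=\nu(L,\Omega')+o(1)$.

We finish with a leading-term argument, familiar from group rings (Higman, 1940). Let $L'$ consist of the terms of $L$ with the largest $d_i$. It has fewer than $l$ terms. The vectors supported on the levels $\Omega\times\{j\}$ with $q/Q\le j<q-q/Q$ form a subspace $V$ of codimension $o(|\Omega'|)$, and on $V$ no shift wraps around modulo $q$. So the highest non-zero level of any non-zero vector in $V\cap\ker L$ is annihilated by $L'$. Filtering by the highest level gives $\dim(V\cap\ker L)\le\dim\ker L'$. Thus $\nu(L,\Omega')\le\nu(L',\Omega')+o(1)$, which tends to zero by induction. ∎

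Together, Theorems 4.1 and 4.2 settle the case of non-trivial semiregular groups with $X=\mathbf E^m$: the exponent is zero if and only if the least prime divisor of $|T|$ tends to infinity. For the group of all cyclic shifts they give the following values, for any fixed $n$.

| Series of lengths $m$ | $\alpha^n$ |
|---|---|
| even | $1/2$ |
| least prime divisor 3 | $(\log3)/6\approx0.264$ |
| least prime divisor 5 | $(\log10)/20\approx0.166$ |
| prime | $0$ |

We close with the example from the introduction. Let $m=2d$, and let $T$ consist of the identity and the permutation $t$ that exchanges $j$ and $j+d$ for all $j\le d$. On $X=\{x:x+tx=\mathbf 1\}$ we have

$$g(x,c)=\frac12\sum_{j=1}^mc_j+\frac12\Big|\sum_{j=1}^d(2x_j-1)(c_j-c_{j+d})\Big|.$$

For $n=1$ this is the problem of partitioning $d$ numbers. The polytopes $\operatorname{conv}Tx$ are $2^{d-1}$ segments through the centre of the cube, so $w_k=1/2$ for all $k\ge1$. Theorem 3.2 gives $\alpha^n=1/2$, in agreement with the classical scale $2^{-d+o(d)}$ of optimal partitions.
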